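\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\hR}{\hat R}
\newcommand{\hP}{\hat P}
\newcommand{\hq}{\hat q}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\prt}{par}

\title{The Price of Exchangeability in Universal Compression of Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite alphabet, Bayes mixtures asymptotically attain the minimax worst-case redundancy. We show that this fails in the leading order for patterns over unknown alphabets. The best prior has redundancy $\Theta(n^{1/3})$, but every prior exceeds the minimax value by a factor bounded away from one. More precisely, an estimator that is exchangeable up to length $N$ can be asymptotically minimax at length $n$ if and only if $N/n\to1$. We also answer a question of Santhanam, Sarwate and Woo, who asked for the prior behind the $O(\sqrt n)$-redundancy estimator of Orlitsky, Santhanam and Zhang. There is no such prior. To first order, the Bayes estimator closest to it in relative entropy is the Chinese restaurant process with parameter $\sqrt{6n}/\pi$.
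\end{abstract}

\section{Introduction}

When the alphabet of a source is unknown and may be larger than the sample, the identities of the symbols cannot be compressed universally. The \emph{pattern} of the sample, which records only which positions carry equal symbols, can be. Orlitsky, Santhanam and Zhang~\cite{OSZ} showed that the minimax worst-case redundancy $\hR_n$ of patterns of $n$ independent and identically distributed (i.i.d.) symbols lies between $\Omega(n^{1/3})$ and $O(\sqrt n)$. Acharya et al.~\cite{ADO,ADJOS} then showed that the average and worst-case redundancies both grow as $n^{1/3}$ up to logarithmic factors.

Bayesian statistics treats the same data as an exchangeable random partition. By Kingman's theorem~\cite{Kin}, an estimator that is exchangeable at every length is a Bayes mixture. Santhanam, Sarwate and Woo~\cite{SSW} measured the popular mixtures by their redundancy. They found that the Chinese restaurant process (CRP) and the Pitman--Yor process are not strongly universal, and that a mixture of CRPs is weakly universal for sources of finite entropy. They closed by asking for the prior behind the $O(\sqrt n)$ estimator of~\cite{OSZ}. Underlying their study is a more basic question: can \emph{any} prior compress patterns as well as the best estimator?

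There are good reasons to expect so. For average redundancy, the minimax estimator is a Bayes mixture by the redundancy--capacity theorem~\cite{DL}. For worst-case redundancy on a fixed finite alphabet, Xie and Barron~\cite{XB} found priors within $o(1)$ of the minimax value. For patterns, the minimax estimator is Shtarkov's normalized maximum likelihood (NML) distribution~\cite{Sht}, which is itself exchangeable at length $n$. In parametric models, Hedayati and Bartlett~\cite{HB} related exchangeability to exact minimax optimality, and Barron, Roos and Watanabe~\cite{BRW} represented NML as a mixture with signed weights.

In this paper, we show that the answer is no. Let $\hR_{n,N}$ be the least worst-case redundancy at length $n$ of an estimator that is exchangeable up to length $N$, where $N=\infty$ corresponds to priors. Our main result, Theorem~\ref{thm:price}, is that
\[
\hR_{n,\infty}-\hR_n=\Theta(n^{1/3})=\Theta(\hR_n),
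\qquad\text{and}\qquad
\frac{\hR_{n,N}}{\hR_n}\to1\iff \frac Nn\to1 .
\]
So exchangeability is free at a known length, and costs a constant factor once it must hold for a fixed fraction of additional symbols. The loss is not confined to a few unusual patterns. We construct a set of patterns that carries almost all of the NML distribution and has probability at most $\exp(-cn^{1/3})$ under every i.i.d.\ source. To compare the loss with $\hR_n$, we also need an upper bound without the logarithmic factors of~\cite{ADJOS}, and we prove one for a Bayes estimator.

The cause of the loss is local. If two counts differ by less than one standard deviation, their pattern is best explained by two equal probabilities. Otherwise it is best explained by unequal ones, as is known from the study of profile maximum likelihood~\cite{OSVZ}. The maximum likelihood is therefore not an analytic function of the difference, whereas every mixture is. We show that a typical NML pattern contains order $n^{1/3}$ isolated pairs of nearby counts, and that a mixture loses a constant on each. Hutter~\cite{Hut} earlier used the smoothness of Poisson mixtures to test whether shuffled data are i.i.d., through statistics of the prevalences.

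We then return to the question of~\cite{SSW}. The estimator it concerns is exchangeable only at the length for which it is built, and has no prior. We determine its relative entropy from the set of Bayes estimators to first order, and find that a CRP attains it.

The next section collects the definitions. Section~\ref{sec:upper} contains the upper bounds, Section~\ref{sec:price} the main result, and Section~\ref{sec:osz} the analysis of the estimator of~\cite{OSZ}.

\section{Preliminaries}

Logarithms are natural, and $J=n^{1/3}$ throughout. The letter $C$ denotes an absolute constant that may change from line to line. Statements ``for large $n$'' hold beyond a threshold that may depend on the parameters fixed before $n$.

The pattern of a sequence replaces each symbol by the rank of its first appearance, so that the pattern of $\mathsf{BANANA}$ is $123232$. The \emph{profile} $\phi$ of a pattern of length $n$ is the multiset of its multiplicities. It is an integer partition of $n$, written $\phi\vdash n$. We write $\phi_\mu$ for the number of parts equal to $\mu$, and $\phi+\phi'$ for the union of two profiles. The number of profiles is $\prt(n)=e^{O(\sqrt n)}$.

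\subsection{Exchangeable Estimators and Priors}

An \emph{estimator} at length $n$ is a distribution $q$ on patterns of length $n$. It is \emph{exchangeable} if patterns with the same profile are equally likely. We then write $q(\phi)$ for the total probability of the profile $\phi$. Every discrete distribution $p$ gives an exchangeable estimator, also denoted by $p$, through i.i.d.\ sampling.

For $N\ge n$, an estimator is \emph{$N$-exchangeable} if it is the law of the first $n$ symbols of an exchangeable pattern of length $N$. Conditioning on the profile of the longer pattern shows that it is a mixture of \emph{urn laws}. An urn law is the law of the pattern of $n$ draws without replacement from an urn of $N$ colored balls.

A \emph{Bayes estimator} is a mixture of pattern laws of i.i.d.\ sources, where a source may have a continuous part. By Kingman's theorem, these are exactly the marginals of infinite exchangeable patterns, so we also call them $\infty$-exchangeable. The pattern law of any i.i.d.\ source at length $n$ is a limit of those of finitely supported sources.

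\subsection{Worst-Case Redundancy}

Let $\hat p(\psi)=\sup_p p(\psi)$, the supremum being over all discrete distributions. The worst-case redundancy of $q$ is
\[
\hR(q)=\max_\psi\log\frac{\hat p(\psi)}{q(\psi)} .
\]
Its minimum over all estimators is $\hR_n=\log\sum_\psi\hat p(\psi)$, attained by the NML estimator $\hq_n=e^{-\hR_n}\hat p$~\cite{Sht}. Let $\hR_{n,N}$ be the infimum of $\hR(q)$ over $N$-exchangeable estimators. It is nondecreasing in $N$, and $\hR_{n,n}=\hR_n$.

Summing $\hat p$ over the extensions of $\psi$ to length $N$ gives at least $\hat p(\psi)$. The marginal of $\hq_N$ therefore shows that
\begin{equation}\label{eq:mono}
\hR_n\le\hR_{n,N}\le\hR_N\qquad(n\le N<\infty).
\end{equation}
We use one result on patterns from~\cite{OSZ}: there is $c_0>0$ such that $\hR_n\ge c_0J$ for large $n$.

\subsection{Poisson Sampling}

Write $f_x(\mu)=e^{-x}x^\mu/\mu!$. A \emph{weight vector} $\lambda$ is a finite list of positive numbers, with sum $|\lambda|$. Draw independent Poisson counts with means $\lambda_i$, and let $P_\lambda$ be the law of the profile formed by the nonzero counts. For $\phi\vdash n$ we have $P_\lambda(\phi)=f_{|\lambda|}(n)\,p_\lambda(\phi)$, where $p_\lambda=\lambda/|\lambda|$. Hence
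\begin{equation}\label{eq:poi}
\hP(\phi):=\sup_\lambda P_\lambda(\phi)=f_n(n)\,\hat p(\phi),
\end{equation}
and the supremum may be restricted to $|\lambda|=n$. The sum $Z_n=\sum_{\phi\vdash n}\hP(\phi)$ satisfies
\begin{equation}\label{eq:Z}
e^{\hR_n}/(e\sqrt n)\le Z_n\le e^{\hR_n}.
\end{equation}
Concatenating weight vectors gives
\begin{equation}\label{eq:super}
\hP(\phi+\phi')\ge\hP(\phi)\hP(\phi').
\end{equation}

Let $d(y,x)=y\log(y/x)-y+x$, so that $f_x(\mu)=f_\mu(\mu)e^{-d(\mu,x)}$. The function $d$ is jointly convex. It is at least $(\sqrt y-\sqrt x)^2$, and at least $(y-x)^2/(2\max\{x,y\})$. Since $f_x(\mu)/f_{x'}(\mu)$ is monotone in $\mu$,
\begin{equation}\label{eq:between}
f_x(\mu)\le e^{-d(x',x)}f_{x'}(\mu)\qquad\text{whenever $x'$ lies between $x$ and $\mu$.}
\end{equation}

\section{Upper Bounds on Redundancy}\label{sec:upper}

We first show that a prior can attain the order $n^{1/3}$. We then use the same estimate to control the growth of $\hR_n$.

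\subsection{Covering by Mixtures}

For a family $\Lambda$ of weight vectors, let $B(\Lambda)$ be the infimum of the total mass of a measure $\nu$ on weight vectors such that
\[
P_\lambda(\phi)\le\int P_{\lambda'}(\phi)\,\nu(d\lambda')\qquad\text{for all $\lambda\in\Lambda$ and all profiles $\phi$.}
\]
The empty vector is allowed. The functional $B$ is subadditive under unions of families and submultiplicative under concatenation. Also $\sum_\phi\sup_{\lambda\in\Lambda}P_\lambda(\phi)\le B(\Lambda)$.

Splitting the weights into short intervals goes back to~\cite{ADO,ADJOS}, and local moment matching was applied to profiles in~\cite{HS}. Our first lemma is related to the bound of Anari et al.~\cite{ACSS} for permanents of low nonnegative rank. Its proof uses the complex Gaussian formula for the permanent, which Han and Niles-Weed~\cite{HNW} applied to permutation mixtures.

\begin{lemma}\label{lem:per}
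If $M$ is a $k\times k$ matrix with positive entries and rank at most $r$, then
\[
\frac{\per M}{k!}\le\binom{k+r-1}{r-1}\prod_{a=1}^k\Big(\frac1k\sum_{i=1}^kM_{ia}\Big).
\]
\end{lemma}

\begin{proof}
By Sinkhorn's theorem~\cite{Sin}, $M_{ia}=x_iA_{ia}y_a$ with $x_i,y_a>0$ and $A$ doubly stochastic. The matrix $A$ has operator norm one, so $A=UV^{\mathsf T}$ for real $k\times r$ matrices $U,V$ of norm at most one. Let $z$ be a standard complex Gaussian vector in $\mathbb C^r$. Wick's formula and the arithmetic--geometric mean inequality give
\[
\per A=\E\prod_i(Uz)_i\prod_a\overline{(Vz)_a}\le\frac{\E\|z\|^{2k}}{k^k}=\frac{k!}{k^k}\binom{k+r-1}{r-1}.
\]
Finally, $\sum_ix_iA_{ia}\ge\prod_ix_i^{A_{ia}}$ for each $a$, so $\prod_a\sum_iM_{ia}\ge\prod_ix_i\prod_ay_a$.
\end{proof}

A \emph{cell} is an interval contained in $[x,xe^h]$ for some $x>0$ and $0<h\le2$ with $xh^2\le4$.

\begin{lemma}\label{lem:cell}
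The family of vectors consisting of $k$ weights from a given cell has $B\le\exp(C\log^2(k+1))$.
\end{lemma}

\begin{proof}
Assume $k\ge1$. Put $z=h(\mu-x)$ and $F_u=f_{xe^{uh}}$. Then $F_u=c_uf_xe^{uz}$, where $c_u=\exp(-x(e^{uh}-1-uh))$ lies in $[1/C,1]$ for $|u|\le3$. In particular, $G=f_x\,(e^{3z}+e^{-3z})$ is a positive combination of two Poisson laws, of total mass at most $C$.

Let $r=\lceil\log_2(k+1)\rceil$. For $0\le u\le1$, define
\[
\tilde F_u=c_uf_x\sum_{l<r}\frac{(uz)^l}{l!}+\frac Gk .
\]
The Taylor remainder of $e^{uz}$ is at most $|z|^re^{|z|}/r!\le2^{-r}e^{3|z|}$, so $F_u\le\tilde F_u\le F_u+2G/k$. The functions $\tilde F_u$ span a space of dimension at most $r+1$.

Let the weights have parameters $u_1,\dots,u_k\in[0,1]$, and list their counts in random order. By Lemma~\ref{lem:per}, the list equals $(\mu_1,\dots,\mu_k)$ with probability
\[
\frac{\per[F_{u_i}(\mu_a)]}{k!}\le\binom{k+r}{r}\prod_a\bar F(\mu_a),\qquad \bar F=\frac1k\sum_i\tilde F_{u_i}.
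\]
The function $\bar F$ is determined by the $r$ numbers $k^{-1}\sum_ic_{u_i}u_i^l\in[0,1]$, $0\le l<r$. Divide $[0,1]^r$ into $k^r$ equal cubes, and choose a representative $(u_i')$ for each cube that is attained. Changing each of the $r$ numbers by at most $1/k$ changes $\bar F$ by at most $f_xe^{|z|}/k\le G/k$. So, for the appropriate representative,
\[
\bar F\le\frac1k\sum_iF_{u_i'}+\frac{3G}k .
\]
The right side is a combination of Poisson laws of mass at most $1+C/k$. Its $k$-fold product gives a combination of laws $P_{\lambda'}$ of mass at most $e^C$. Summing over the representatives yields $B\le k^r\binom{k+r}re^C$.
\end{proof}

For $0<\delta\le1$, let $\Lambda_\delta$ consist of the vectors with $|\lambda|=n$ whose weights exceeding $(\delta J)^2$ sum to at most $\delta^3n$. Thus $\Lambda_1$ contains every vector with $|\lambda|=n$.

\begin{lemma}\label{lem:cover}
For $n\ge2$, we have $\log B(\Lambda_\delta)\le C(\delta^{1/4}J+\log^3n)$.
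\end{lemma}

\begin{proof}
We treat three ranges of weights separately.

\emph{Weights below $1/n$.} Introduce indeterminates $X_1,X_2,\dots$ and put $G_x=f_x(0)+\sum_{\mu\ge1}f_x(\mu)X_\mu$. Then $P_\lambda(\phi)$ is the coefficient of $\prod X_\mu^{\phi_\mu}$ in $\prod_iG_{\lambda_i}$. Let $s\le n$ be the sum of the weights in this range, rounded up to an integer. Since $\lambda_i^\mu\le\lambda_in^{1-\mu}$, the product over these weights is coefficientwise at most
\[
e^{1-s}\exp\Big(sn\sum_{\mu\ge1}\frac{n^{-\mu}}{\mu!}X_\mu\Big)=e^{1-s}\exp\big(sn(e^{1/n}G_{1/n}-1)\big).
\]
This is a positive combination of powers of $G_{1/n}$, of mass $\exp(1-s+sn(e^{1/n}-1))\le e^2$. Summing over $s$ gives $B\le e^2(n+1)$.

\emph{Weights in $[1/n,1)$.} There are at most $n^2$ of them, and they lie in $\lceil\log n\rceil$ cells with $h=1$. Lemma~\ref{lem:cell} gives $\log B\le C\log^3n$.

\emph{Weights at least $1$.} The interval $[j^2,(j+1)^2)$ is a cell with $h=2/j$. Let it contain $k_j$ weights. Put $\beta_j=\delta j^2/J^2$ for $j\le\delta J$, and $\beta_j=j^2/(\delta J)^2$ for $j>\delta J$. Every vector in $\Lambda_\delta$ has $\sum_j\beta_jk_j\le2\delta J$. Summing Lemma~\ref{lem:cell} over such sequences $(k_j)$ gives
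\[
\log B\le2\delta J+\sum_{j\ge1}\Gamma(\beta_j),\qquad
\Gamma(\beta)=\log\sum_{k\ge0}e^{C\log^2(k+1)-\beta k}.
\]
For $\beta\le1$, the bound $\log^2(k+1)\le Ck^{1/5}$ gives $\Gamma(\beta)\le C\beta^{-1/4}$. For $\beta\ge1$, we have $\Gamma(\beta)\le Ce^{-\beta}$. The terms with $j\le\delta J$ therefore sum to at most $C\delta^{1/4}J$, and the others to at most $C\delta J$.
\end{proof}

\begin{theorem}[Redundancy of the best prior]\label{thm:upper}
There is a single prior whose Bayes estimator has worst-case redundancy at most $Cn^{1/3}$ at every length $n$. Consequently, $\hR_n$ and $\hR_{n,\infty}$ are both $\Theta(n^{1/3})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cover} with $\delta=1$ gives a measure $\nu$ of mass at most $e^{CJ}$ with $\hP(\phi)\le\int P_\lambda(\phi)\,\nu(d\lambda)$ for $\phi\vdash n$. Since $f_{|\lambda|}(n)\le f_n(n)$, equation~\eqref{eq:poi} gives $\hat p(\phi)\le\int p_\lambda(\phi)\,\nu(d\lambda)$, the integral being over nonempty vectors. Normalizing $\nu$ gives a prior for length $n$. Mix these priors with weights $1/(n(n+1))$.
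\end{proof}

\subsection{Dependence on the Sequence Length}

Knowing the order of $\hR_n$ does not bound its increments, and we will need such a bound.

\begin{lemma}\label{lem:lip}
There are absolute constants $C_1,\eps_0>0$ such that for each fixed $\eps\in(0,\eps_0]$ and large $n$,
\[
\hR_{\lfloor(1+\eps)n\rfloor}\le\hR_n+C_1\eps J .
\]
\end{lemma}

\begin{proof}
It suffices to prove $\hR_n\le\hR_{\lfloor(1-\eps)n\rfloor}+C\eps J$ and to apply this at length $\lfloor(1+\eps)n\rfloor$. We do so by shrinking the large parts of a profile.

By Lemma~\ref{lem:cover}, fix an absolute constant $\delta$ such that $B(\Lambda_\delta)\le e^{c_0J/2}$ for large $n$. Let $t=\lfloor(\delta J)^2/2\rfloor$. Call $\phi\vdash n$ \emph{heavy} if $\sum_{\mu>t}(\mu-t)\phi_\mu\ge\delta^3n/4$.

Suppose that $|\lambda|=n$ and $\lambda\notin\Lambda_\delta$. The weights above $(\delta J)^2$ have some sum $w>\delta^3n$, and there are at most $w/(2t)$ of them. If their counts total at least $3w/4$, a resulting profile of size $n$ is heavy. By the Poisson tail bound, each profile that is not heavy therefore has $P_\lambda(\phi)\le e^{-\delta^3n/32}$. These profiles contribute at most $B(\Lambda_\delta)+\prt(n)e^{-\delta^3n/32}$ to $Z_n$. By~\eqref{eq:Z}, the heavy profiles contribute at least $Z_n/2$ for large $n$.

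Put $\eps_0=\delta^3/10$ and $\zeta=5\eps/\delta^3\le1/2$. Let $\tau(x)=x-\zeta\max\{x-t,0\}$. For an integer $\mu>t$, let $\mu'=\lceil\tau(\mu-U)\rceil$, with $U$ uniform on $(0,1)$. Then $t<\mu'\le\mu$ and $|\mu'-\tau(\mu)|\le1$. The transition probabilities satisfy
\begin{equation}\label{eq:jac}
\sum_{\mu>t}\Prb(\mu\to\mu')=\frac1{1-\zeta}\qquad\text{for each $\mu'>t$.}
\end{equation}

\emph{Claim.} For large $n$ and $x,\mu\le n$, we have $f_x(\mu)\le f_{\tau(x)}(\mu)$ if $\mu\le t$, and $f_x(\mu)\le e^\zeta f_{\tau(x)}(\mu')$ if $\mu>t$.

The first inequality holds because $\tau(x)$ lies between $\mu$ and $x$. For the second, $f_\mu(\mu)$ decreases in $\mu$, so it suffices to show $d(\mu',\tau(x))\le d(\mu,x)+\zeta$. This is clear if $x\le t$. If $x>t$, joint convexity gives $d(\tau(\mu),\tau(x))\le(1-\zeta)d(\mu,x)$. Replacing $\tau(\mu)$ by $\mu'$ adds at most
\[
\min\{(|\mu-x|+1)/t,\ \log n\},
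\]
since $\partial_yd(y,x)=\log(y/x)$ and all arguments lie in $[t,n]$. If $|\mu-x|\le\zeta t/2$, this is at most $\zeta$. Otherwise $\zeta d(\mu,x)\ge\zeta^3t^2/(8n)\ge\log n$. The claim follows.

Describe a profile by the profile $\eta$ of its parts that are at most $t$, together with a list $(\mu_1,\dots,\mu_k)$ of its larger parts. Define
\[
\Pi(\eta;\mu_1,\dots,\mu_k)=\hP(\phi)\prod_{\mu>t}\phi_\mu!
=\sup_\lambda\sum_{i_1,\dots,i_k\text{ distinct}}P_{\lambda^-}(\eta)\prod_af_{\lambda_{i_a}}(\mu_a),
\]
where $\lambda^-$ omits the indices $i_1,\dots,i_k$. Summing $\hP$ over profiles is the same as summing $\Pi/k!$ over $\eta$ and ordered lists. Applying $\tau$ to every weight, the claim gives
\[
\Pi(\eta;\mu_1,\dots,\mu_k)\le e^{\zeta k}\,\Pi(\eta;\mu_1',\dots,\mu_k').
\]
For a heavy profile, $k\le n/t$, and the new profile has size at most $n-\zeta\delta^3n/4+n/t\le(1-\eps)n$. Average over independent choices of the $\mu_a'$, sum over heavy profiles, and use~\eqref{eq:jac}:
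\[
\frac{Z_n}2\le\Big(\frac{e^\zeta}{1-\zeta}\Big)^{n/t}\sum_{n'\le(1-\eps)n}Z_{n'} .
\]
The first factor is at most $e^{C\eps J}$. Equations~\eqref{eq:mono} and~\eqref{eq:Z} finish the proof.
\end{proof}

\section{The Price of Exchangeability}\label{sec:price}

We now compare the NML estimator with all estimators that remain exchangeable beyond length $n$. The comparison uses only parts of order $n^{2/3}$, in a range where most parts are far from all others.

\subsection{Isolated Pairs}

Let $K$ be a large constant, to be chosen at the end, and put $L=K^2$. For $1\le\ell\le J/(7K)$, let $z_\ell=KJ+6L\ell$, and define the \emph{window} and its \emph{core} by
\[
W_\ell=\{x:|\sqrt x-z_\ell|<3L\},\qquad V_\ell=\{x:|\sqrt x-z_\ell|\le3\}.
\]
The windows are disjoint. For large $n$ they lie in $[K^2J^2,4K^2J^2]$.

A pair of integers $\{a,b\}$ has \emph{sum} $s=a+b$ and \emph{gap} $y=|a-b|/\sqrt s$. It is \emph{admissible} for $\ell$ if
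\[
|\sqrt{s/2}-z_\ell|\le1\qquad\text{and}\qquad y\le2 .
\]
In that case $a,b\in V_\ell$. The window $W_\ell$ is \emph{paired} in $\phi$ if it contains exactly two parts of $\phi$ and these form an admissible pair. Let $T(\phi)$ be the set of indices of the paired windows.

Let $\hP_2(a,b)$ be the supremum of $P_\lambda(\{a,b\})$ over vectors with two weights. Given the sum $s$, the first count is binomial with some parameter $e^u/(2\cosh u)$. Hence
\begin{equation}\label{eq:P2}
\hP_2(a,b)=f_s(s)\,\beta_s(y)\,\Phi_s(y),\qquad
\Phi_s(y)=\sup_{\omega\ge0}\frac{\cosh(\omega y)}{\cosh^s(\omega/\sqrt s)},
\end{equation}
where $\beta_s$ is the law of the gap when the binomial parameter is $1/2$.

We have $\Phi_s\ge1$. By Chebyshev's inequality, $\beta_s([0,2])\ge3/4$. There are at least $8z_\ell-1$ admissible sums, and $f_s(s)\ge1/(e\sqrt s)$. So for large $n$,
\begin{equation}\label{eq:mass}
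\sum_{\{a,b\}\text{ admissible for }\ell}\hP_2(a,b)\ge1 .
\end{equation}

The next two lemmas show that under NML there are many paired windows, and that their gaps are nearly independent. Let $C_2=8C_1+1$, and put
\[
\alpha=e^{-C_2K^2},\qquad m_0=\lfloor\alpha J\rfloor .
\]

\begin{lemma}\label{lem:many}
For each sufficiently large $K$ and for large $n$, we have $\hq_n(|T|\le m_0)\le e^{-m_0}$.
\end{lemma}

\begin{proof}
A profile $\phi\vdash n$ has at most $J/K^2$ parts in the windows, so at least $J/(8K)$ windows are empty. Suppose $|T(\phi)|\le m_0$. Choose $m_0$ empty windows and insert an admissible pair in each.

The resulting profile $\phi'$ has size at most $(1+8K^2\alpha)n$. It has at most $2m_0$ paired windows, so it arises in at most $4^{m_0}$ ways. By~\eqref{eq:super} and~\eqref{eq:mass}, the sum of $\hP(\phi')$ over all insertions into $\phi$ is at least $(J/(8Km_0))^{m_0}\hP(\phi)$. Therefore
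\[
(8K\alpha)^{-m_0}\sum_{\phi\vdash n,\ |T(\phi)|\le m_0}\hP(\phi)
\le4^{m_0}\sum_{n'\le(1+8K^2\alpha)n}Z_{n'} .
\]
For large $K$ we have $8K^2\alpha\le\min\{\eps_0,1\}$. By Lemma~\ref{lem:lip}, \eqref{eq:mono} and~\eqref{eq:Z}, the last sum is at most $Cn^{3/2}e^{8C_1K^2\alpha J}Z_n$. It follows that
\[
\hq_n(|T|\le m_0)\le Cn^{3/2}e^{8C_1K^2}\big(32Ke^{-K^2}\big)^{m_0}.
\]
This is at most $e^{-m_0}$ for large $n$, provided $32Ke^{-K^2}\le e^{-2}$.
\end{proof}

\begin{lemma}\label{lem:factor}
Fix a sufficiently large $K$, and let $n$ be large. Let $\phi\vdash n$ have the pair $\{a_\ell,b_\ell\}$ in window $\ell\in T=T(\phi)$, and let $\eta$ be the profile of its remaining parts. Then
\[
1\le\frac{\hP(\phi)}{\hP(\eta)\prod_{\ell\in T}\hP_2(a_\ell,b_\ell)}\le\exp\big(Ce^{-L^2}J\big),
\]
where $C$ does not depend on $K$.
\end{lemma}

\begin{proof}
The lower bound follows from~\eqref{eq:super}. For the upper bound, let $O$ be the set of nonnegative integers outside the windows indexed by $T$. Fix a weight $x$. We bound $f_x$ on each core and on $O$.

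For $\ell\in T$, let $x'$ be the point of $V_\ell$ nearest to $x$, and put $v_\ell(x)=e^{-d(x',x)}$. By~\eqref{eq:between}, $f_x\le v_\ell(x)f_{x'}$ on $V_\ell$.

If $|\sqrt x-z_\ell|\le3L/2$ for some $\ell\in T$, put $v_0(x)=2e^{-L^2}$. Apply~\eqref{eq:between} with the two endpoints of $W_\ell$. It shows that on $O$, the function $f_x$ is at most $v_0(x)$ times an average of two Poisson laws. For all other $x$, put $v_0(x)=1$, and the same statement is trivially true.

We claim that
\begin{equation}\label{eq:v}
v(x):=v_0(x)+\sum_{\ell\in T}v_\ell(x)\le1+Ce^{-L^2}x/J^2 .
\end{equation}
In the square-root scale the cores are $6L$ apart, and a core with $|\sqrt x-z_\ell|>3L/2$ is at distance at least $L$ from $\sqrt x$. Such cores contribute at most $Ce^{-L^2}$ in total. At most one other core exists, it contributes at most $1$, and when it exists $v_0(x)=2e^{-L^2}$. This proves~\eqref{eq:v} for $x\ge J^2$. For $x<J^2$ we have $v_0(x)=1$ and $x'\ge K^2J^2$, so
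\[
v_\ell(x)\le(ex/x')^{x'}\le e^{-J^2}x/J^2 .
\]
There are fewer than $J$ windows, so~\eqref{eq:v} holds in this case too.

Now take $|\lambda|=n$. Split the event that the profile is $\phi$ according to which two indices produce each pair. All other indices have counts in $O$, and together they produce $\eta$. For one such assignment, the bounds above show that the probability is at most $\hP(\eta)\prod_\ell\hP_2(a_\ell,b_\ell)$ times a product over the indices. Index $i$ contributes $v_\ell(\lambda_i)$ if it is assigned to pair $\ell$, and $v_0(\lambda_i)$ otherwise. The sum of these products over all assignments is at most $\prod_iv(\lambda_i)\le\exp(Ce^{-L^2}J)$.
\end{proof}

\subsection{A Test on One Pair}

Let $\sigma_s$ be the law on gaps $y\le2$ with probabilities proportional to $\beta_s(y)\Phi_s(y)$. By~\eqref{eq:P2}, this is the maximum likelihood of a pair with sum $s$, normalized over its admissible gaps. One statistic separates it from the gaps produced by all urns with enough balls to spare.

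\begin{lemma}\label{lem:test}
For each $\eps\in(0,1]$, there are a continuous function $g:[0,2]\to[-1,1]$ and a number $\Delta>0$ such that the following hold for all sufficiently large $s$.
\begin{enumerate}
\item[(i)] $\int g\,d\sigma_s\ge\Delta$.
\item[(ii)] Let $r,r'\ge(1+\eps/3)s/2$ be integers, and let $a$ have probabilities proportional to $\binom ra\binom{r'}{s-a}$ on the range $|2a-s|\le2\sqrt s$. Then $\E\,g(|2a-s|/\sqrt s)\le-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $s\log\cosh(\omega/\sqrt s)$ increases with $s$ to $\omega^2/2$. For $s\ge9$ it is at least $3\omega-9\log2$. So for $y\le2$, the supremum in~\eqref{eq:P2} may be taken over a fixed bounded set, and $\Phi_s$ converges uniformly on $[0,2]$ to the continuous function
\[
\Phi(y)=\sup_{\omega\ge0}e^{-\omega^2/2}\cosh(\omega y).
\]
By the central limit theorem, $\sigma_s$ converges weakly to the law $\sigma$ on $[0,2]$ with density proportional to $e^{-y^2/2}\Phi(y)$. Since $\cosh u\le e^{u^2/2}$, we have $\Phi=1$ on $[0,1]$. Taking $\omega$ small shows that $\Phi>1$ on $(1,2]$. Thus the density of $\sigma$ is not analytic on $(0,2)$.

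In (ii), the second difference of $\log\binom ra$ is
\[
\log\frac{a(r-a)}{(a+1)(r-a+1)}=-\frac2s-\frac1{r-s/2}+O(s^{-3/2})
\]
throughout the range, with a constant depending only on $\eps$. The same holds for the other binomial coefficient. Put $y=(2a-s)/\sqrt s$ and sum twice. For some real $\omega$, the probability of $a$ is proportional to
\[
\exp\big(\omega y-\kappa y^2/2+O(s^{-1/2})\big),\qquad
\kappa=1+\frac s4\Big(\frac1{r-s/2}+\frac1{r'-s/2}\Big)\in\Big[1,1+\frac3\eps\Big].
\]
Let $\rho_{\kappa,\omega}$ be the law on $[0,2]$ with density proportional to $e^{-\kappa y^2/2}\cosh(\omega y)$, and let $\rho_{\kappa,\infty}$ be the point mass at $2$. As $s\to\infty$, every weak limit point of the laws of $|y|$ is some $\rho_{\kappa,\omega}$ with $(\kappa,\omega)\in[1,1+3/\eps]\times[0,\infty]$.

This family is weakly continuous on a compact parameter set, so its mixtures form a compact convex set. Each mixture has an analytic density on $(0,2)$. Indeed, the densities with $\omega<\infty$ are entire functions, and they are bounded uniformly in $\kappa$ and $\omega$ on compact subsets of the strip $|\operatorname{Re}y|<2$. Hence $\sigma$ is not such a mixture.

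By the Hahn--Banach theorem, a continuous function separates $\sigma$ strictly from this set. After adding a constant and rescaling, we obtain $g$ and $\Delta$ with $|g|\le1$, $\int g\,d\sigma\ge2\Delta$, and $\int g\,d\rho_{\kappa,\omega}\le-2\Delta$ for all $\kappa$ and $\omega$. Weak convergence gives (i) and (ii).
\end{proof}

\subsection{Redundancy of Exchangeable Estimators}

We now apply the test to all paired windows at once.

\begin{theorem}[Separation from the minimax estimator]\label{thm:sep}
For every $\eps>0$ there is $c>0$ with the following property. For large $n$, there is a set $A$ of patterns of length $n$ such that
\[
\hq_n(A)\ge1-e^{-cn^{1/3}}\qquad\text{and}\qquad q(A)\le e^{-cn^{1/3}}
\]
for every $N$-exchangeable estimator $q$ with $(1+\eps)n\le N\le\infty$.
\end{theorem}

\begin{proof}
We may assume $\eps\le1$ and $N=\lceil(1+\eps)n\rceil$. Take $g$ and $\Delta$ from Lemma~\ref{lem:test}. They do not depend on $K$. Choose $K$ so large that Lemmas~\ref{lem:many} and~\ref{lem:factor} apply and the constant in Lemma~\ref{lem:factor} satisfies
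\[
Ce^{-L^2}=Ce^{-K^4}\le\frac{\Delta^2}4e^{-C_2K^2}=\frac{\Delta^2\alpha}4 .
\]
Writing $y_\ell$ for the gap of the pair in window $\ell$, let
\[
A=\Big\{|T|>m_0\ \text{ and }\ \sum_{\ell\in T}g(y_\ell)\ge0\Big\}.
\]

\emph{The NML estimator.} Condition on $T$, on the remaining profile $\eta$, and on the sums $s_\ell$ of the pairs. The gaps then range over the product of the supports of the $\sigma_{s_\ell}$, and all the corresponding profiles have size $n$. By Lemma~\ref{lem:factor} and~\eqref{eq:P2}, their conditional law is at most $e^{\Delta^2\alpha J/4}\prod_\ell\sigma_{s_\ell}$.

If $|T|>m_0$, then $|T|\ge\alpha J$. Under the product law, Lemma~\ref{lem:test}(i) and Hoeffding's inequality~\cite{Hoe} show that $\sum g(y_\ell)<0$ has probability at most $e^{-\Delta^2\alpha J/2}$. Together with Lemma~\ref{lem:many}, this gives
\[
\hq_n(A^c)\le e^{-m_0}+e^{-\Delta^2\alpha J/4}.
\]

\emph{Exchangeable estimators.} It suffices to treat an urn of $N$ balls, with $r_i$ balls of color $i$. The counts $Y_i$ have joint probabilities proportional to $\prod_i\binom{r_i}{Y_i}$ on $\sum Y_i=n$.

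Consider the event that some color has $Y_i\ge J^2$ and $r_i<(1+\eps/2)Y_i$. For such a color, $r_i\ge J^2$ and $Y_i/r_i\ge n/N+\eps/6$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, the event has probability at most $Ne^{-\eps^2J^2/18}$. Outside it, for large $n$, both colors of every paired window satisfy $r_i\ge(1+\eps/3)s_\ell/2$, because their counts are at least $s_\ell/2-\sqrt{s_\ell}$.

Condition on $T$, on the two colors in each paired window, on the sums $s_\ell$, and on the counts of all other colors. These data determine whether the inequalities $r_i\ge(1+\eps/3)s_\ell/2$ hold. Given the data, the sums are split independently between their two colors. When the inequalities hold, each split has a law of the form in Lemma~\ref{lem:test}(ii). Hoeffding's inequality now gives
\[
q(A)\le Ne^{-\eps^2J^2/18}+e^{-\Delta^2\alpha J/2}.
\]
Both bounds are at most $e^{-cJ}$ for large $n$, with $c=\min\{\Delta^2,1\}\,\alpha/8$.
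\end{proof}

\begin{theorem}[The price of exchangeability]\label{thm:price}
For every $\eps>0$ there is $c>0$ such that, for large $n$ and $(1+\eps)n\le N\le\infty$,
\[
\hR_{n,N}\ge\hR_n+cn^{1/3}\qquad\text{and}\qquad\hR_{n,N}\ge(1+c)\hR_n .
\]
In particular, $\hR_{n,\infty}-\hR_n=\Theta(n^{1/3})$. For any sequence $N=N(n)\ge n$, we have $\hR_{n,N}/\hR_n\to1$ if and only if $N/n\to1$.
\end{theorem}

\begin{proof}
Every estimator satisfies $\hq_n\le e^{\hR(q)-\hR_n}q$ pointwise. Summing over the set $A$ of Theorem~\ref{thm:sep} gives $\hR(q)\ge\hR_n+cJ-\log2$ for the estimators in question. Theorem~\ref{thm:upper} shows that $\hR_n\le\hR_{n,\infty}\le CJ$. After decreasing $c$, this proves both inequalities, the order of the difference, and the necessity of $N/n\to1$.

Conversely, suppose $N/n\to1$. For each fixed $\eps\le\eps_0$ and large $n$, equation~\eqref{eq:mono} and Lemma~\ref{lem:lip} give $\hR_{n,N}\le\hR_N\le\hR_n+C_1\eps J$. Since $\hR_n\ge c_0J$, the ratio tends to one.
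\end{proof}

The loss is not caused by ignorance of the length. Extend each $\hq_n$ arbitrarily to infinite patterns, and mix with weights $1/(n(n+1))$. This gives one sequential estimator with redundancy at most $\hR_n+2\log(n+1)$ at every length. By Theorem~\ref{thm:price}, no estimator with such a guarantee is exchangeable at every length.

Theorem~\ref{thm:sep} also shows how widespread the loss is. For any Bayes estimator $q$, the patterns in $A$ with $q(\psi)\ge e^{-cJ/2}\hq_n(\psi)$ have NML probability at most $e^{-cJ/2}$. So $q$ exceeds the minimax redundancy by $cJ/2$ on all but an exponentially small fraction of patterns, as measured by $\hq_n$.

\section{The Square-Root Estimator}\label{sec:osz}

The estimator of~\cite{OSZ} with redundancy $O(\sqrt n)$ chooses a profile uniformly among the $\prt(n)$ integer partitions, and then a pattern uniformly among those with that profile. Call it $u_n$. We take the question in~\cite{SSW} to refer to this estimator, from which the sequential version in~\cite{OSZ} is built. Each $u_n$ is exchangeable, but the laws for different $n$ are not consistent, so Kingman's theorem does not apply.

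\begin{example}
There are five profiles of size four. The profile $\{3,1\}$ has four patterns and $\{2,2\}$ has three, so $u_4(1112)=1/20<1/15=u_4(1122)$. Every discrete source has
\[
p(1112)-p(1122)=\sum_{i<j}p_ip_j(p_i-p_j)^2\ge0 .
\]
The inequality passes to limits and mixtures, so $u_4$ is not a Bayes estimator.
\end{example}

One might still hope that $u_n$ is close to a Bayes estimator for large $n$. In fact its distance from all of them exceeds its own redundancy by a logarithmic factor. Recall Ewens' formula for the CRP:
\[
q^{\mathrm{CRP}}_\theta(\phi)=\frac{n!}{\theta(\theta+1)\cdots(\theta+n-1)}\prod_\mu\frac{(\theta/\mu)^{\phi_\mu}}{\phi_\mu!}.
\]

\begin{theorem}[The closest prior]\label{thm:osz}
Let $\theta=\sqrt{6n}/\pi$, and let $\gamma$ be Euler's constant. As $n\to\infty$,
\[
\inf_{q\ \mathrm{Bayes}}D(u_n\|q)\ \sim\ D(u_n\|q^{\mathrm{CRP}}_\theta)\ \sim\ (1-\gamma)\frac{\sqrt6}{2\pi}\sqrt n\,\log n .
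\]
\end{theorem}

\begin{proof}
Let $\phi$ be a uniform partition of $n$. For exchangeable $q$,
\[
D(u_n\|q)=\E\log\frac1{q(\phi)}-\log\prt(n),
\]
and $\log\prt(n)=O(\theta)$. We must show that the expectation is at least $(1-\gamma-o(1))\theta\log\theta$ for all Bayes estimators, and that the CRP attains this.

\emph{Prevalences.} We use a limit law due to Fristedt~\cite{Fri}, and recall the short argument. Put $\xi_\mu=\mu\phi_\mu/\theta$. For distinct $\mu_1,\dots,\mu_w$,
\[
\Prb(\phi_{\mu_l}\ge a_l\text{ for all }l)=\prt\Big(n-\sum_la_l\mu_l\Big)\Big/\prt(n).
\]
The formula $\prt(n)\sim e^{\pi\sqrt{2n/3}}/(4\sqrt3\,n)$ of Hardy and Ramanujan~\cite{HR} has two consequences. First, for fixed $w$ and distinct indices that are $o(\theta)$, the variables $\xi_{\mu_l}$ converge jointly to independent standard exponentials. Second, $\Prb(\xi_\mu\ge x)\le Ce^{-x/2}$ for all $\mu$ and $x$.

Let $\xi$ be a standard exponential. If $F$ is continuous, of polynomial growth, and $F(0)=0$, then
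\begin{equation}\label{eq:F}
\E\sum_\mu\frac\theta\mu F(\xi_\mu)=\big(\E F(\xi)+o(1)\big)\,\theta\log\theta .
\end{equation}
Indeed, the main term comes from $\mu\le\theta/\log\theta$, by uniform integrability. The range $\theta/\log\theta<\mu\le\theta$ contributes $O(\theta\log\log\theta)$. For $\mu>\theta$, the variable $\xi_\mu$ is either zero or at least $\mu/\theta$, so these terms contribute $O(\theta)$. In particular, the number $m$ of parts has $\E m\sim\theta\log\theta$. We will also use $\E\,\xi\log\xi=1-\gamma$.

\emph{Upper bound.} Since $\log k!\le k\log k-k+\sqrt k$, Ewens' formula gives
\[
\log\frac1{q^{\mathrm{CRP}}_\theta(\phi)}\le\sum_{i=1}^n\log\Big(1+\frac\theta i\Big)+\sum_\mu\frac\theta\mu(\xi_\mu\log\xi_\mu-\xi_\mu)+\sum_\mu\sqrt{\phi_\mu}.
\]
The first sum is $\theta\log\theta+O(\theta)$. By~\eqref{eq:F}, the second has mean $(-\gamma+o(1))\theta\log\theta$. A profile has at most $\sqrt{2n}$ distinct part sizes. So the third sum is at most $(m\sqrt{2n})^{1/2}$, which has mean $O(\theta\sqrt{\log\theta})$.

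\emph{Lower bound.} Fix $w$. Cover the integers in $[\log\theta,\theta/\log\theta]$, except for fewer than $w$ of them, by disjoint blocks of $w$ consecutive integers. Fix a profile $\phi$, and let $\bar\phi_I$ be the average of $\phi_\mu$ over the block $I$. Define $h(\mu)=\phi_\mu/\bar\phi_I$ if $\mu\in I$ and $\bar\phi_I>0$, and $h(\mu)=1$ for all other $\mu\ge1$.

The function $h$ averages to one on each block, and $f_x$ is unimodal. Hence, for all $x>0$,
\[
\sum_{\mu\ge1}h(\mu)f_x(\mu)\le1-e^{-x}+2w\max_{\mu\ge\log\theta}f_x(\mu)\le(1+\zeta)(1-e^{-x}),
\]
where $\zeta=Cw/\sqrt{\log\theta}$. The last step uses $f_x(\mu)\le\mu^{-1/2}$ for $x\ge1$, and $f_x(\mu)\le f_x(1)/\mu!$ for $x\le1$.

For independent Poisson counts $Y_i$ with any means, the product of $h(Y_i)/(1+\zeta)$ over the nonzero counts therefore has mean at most one. Restricting to the event that the profile is $\phi$ gives
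\[
\hP(\phi)\prod_\mu\Big(\frac{h(\mu)}{1+\zeta}\Big)^{\phi_\mu}\le1 .
\]
Every Bayes estimator has $q(\phi)\le\hat p(\phi)\le e\sqrt n\,\hP(\phi)$. So
\begin{equation}\label{eq:low}
\log\frac1{q(\phi)}\ge\sum_IH\big((\phi_\mu)_{\mu\in I}\big)-\zeta m-\log(e\sqrt n),
\end{equation}
where $H(x_1,\dots,x_w)=\sum_lx_l\log(x_l/\bar x)$ and $\bar x$ is the average of the $x_l$.

The function $H$ is continuous, nonnegative and homogeneous of degree one. If $I$ starts at $j$, the vector $(j\phi_\mu/\theta)_{\mu\in I}$ converges in law to $w$ independent exponentials, uniformly over the blocks. Their average satisfies $\E\,\bar x\log\bar x\le\E(\bar x^2-\bar x)=1/w$. By Fatou's lemma, block $I$ contributes at least $(w\theta/j)(1-\gamma-1/w-o(1))$ to the mean of~\eqref{eq:low}. Finally, $\sum_Iw\theta/j\sim\theta\log\theta$ and $\zeta\,\E m=o(\theta\log\theta)$. Letting $n\to\infty$ and then $w\to\infty$ completes the proof.
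\end{proof}

The two estimators have nearly the same expected prevalences for small multiplicities. Under $u_n$, however, neighboring prevalences fluctuate independently by constant factors, which no mixture of Poisson counts can reproduce. This costs $1-\gamma$ nats per distinct symbol.

\section{Conclusions and Future Work}

We have shown that priors attain the optimal order $n^{1/3}$ of worst-case pattern redundancy, but not the minimax value to first order. An exchangeable estimator can be asymptotically minimax only if its exchangeability extends over a vanishing fraction of additional symbols. The estimator whose prior was sought in~\cite{SSW} has none, and its best Bayesian approximation is, to first order, a Poisson--Dirichlet prior.

The constant in Theorem~\ref{thm:price} comes from a compactness argument and from rare pairs, so the proof gives no useful numerical value. It remains open to determine the asymptotic ratio $\hR_{n,\infty}/\hR_n$, and the rate at which the price vanishes as $N/n$ decreases to one.

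\end{document}
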